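# The Capacity of a Network to Track Unstable Targets from Gradient Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how unstable a target can be if a network of agents is to track it from local gradients. The target follows linear dynamics $A$ under adversarial noise and minimizes a time-varying global loss with condition number $\kappa$. The network has diameter $D$. We show that tracking is governed by the entropy of the $\kappa$ most unstable modes. If the $\lceil\kappa\rceil$ largest logarithmic expansion rates of $A^D$ sum to at most a small absolute constant, a decentralized algorithm keeps the dynamic regret proportional to the noise energy, uniformly in the dimension and the horizon. For normal $A$, once this sum exceeds a constant multiple of $\log(D+1)$, every deterministic algorithm suffers exponential regret, even without noise. Both thresholds are tight up to constants. For many targets sharing the same dynamics, we find the exact optimal error exponent for every linear model and every graph.

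## I. Introduction

Sensor and robot networks follow moving targets by pooling observations that are individually insufficient. Shahrampour and Jadbabaie [1], [2] formulated this task as distributed online optimization. Their formulation departs from Kalman filtering in two ways: the noise is adversarial, and the observations are gradients of unknown losses. Their guarantee, like its centralized predecessor [3], requires the dynamics to be *non-expansive*.

A Kalman filter needs no such restriction, and even the constant-velocity model simulated in [1] violates it. This raises two questions: *(i)* Which dynamics can be tracked from gradients, by any algorithm? *(ii)* How does the answer depend on the network and on the conditioning of the losses?

Two classical methods suggest different answers. Gradient descent tolerates expansion at a rate of order $1/\kappa$ in any number of directions. Cutting-plane methods tolerate a constant total rate, however it is distributed. Neither guarantee covers a target with a few fast modes and many slow ones. We prove that one algorithm has both tolerances at once, and that for normal dynamics essentially nothing more is possible. The result is a data-rate theorem for gradients, in which only the $\kappa$ fastest modes count.

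The algorithm maintains a log-concave belief. It *(i)* applies a soft cut at the mean, *(ii)* propagates the belief through the dynamics, and *(iii)* periodically rebuilds it at a finer scale from past queries that are certified to be accurate on average.

**Related Literature on Tracking Capacity:** Khan and Jadbabaie [4] and Das and Moura [5] study network tracking capacity for known linear observations and prescribed families of linear estimators. Data-rate theorems [6], [7] compare the full entropy of $A$ with the rate of a designed encoder, and [8] gives information-flow conditions for probabilistic nonlinear observations. Sector-bounded measurement errors appear in quadratic stabilization [9], [10]. Nonlinear feedback does not help against unstructured dynamic uncertainty [11], but it does help against multiplicative observation noise [12].

In online optimization, Madden et al. [13] prove a tracking lower bound in infinite dimension. Guille-Escuret et al. [14] prove that gradient descent is optimal under secant conditions, for a fixed minimizer and a horizon below the dimension. For a fixed Hessian and marginally stable dynamics, [15], [16] bound the rates of linear time-invariant algorithms. Our lower bounds let the Hessian vary, as [1] does. They hold for all deterministic algorithms, in fixed dimension, over an infinite horizon.

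We borrow several tools. These are centroid cuts and resisting oracles [14], [17], querying a posterior mean [18], Gaussian comparators in relative entropy [19], splitting a hard instance between distant agents [20], and the isometry argument of Pick interpolation [21]. To our knowledge, the truncated-entropy law and the general exponent formula are new.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm for states, operator norm for linear maps |
| $s_i(B)$ | The $i$-th largest singular value of $B$ |
| $\lambda_i(B)$ | Eigenvalues of $B$, by decreasing modulus |
| $(\cdot)_+$ | Positive part of a number or symmetric matrix |
| $\log_+ x$ | $\max\{0,\log x\}$ |
| $Z$ | A standard Gaussian variable or vector |

## II. Problem Formulation and Algorithm

### A. Dynamical Model and Optimization Perspective

A state $\xi_t\in\mathbb R^d$ and a target $x_t^\star$ evolve as
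$$\xi_{t+1}=A\xi_t+v_t,\qquad x_t^\star=C\xi_t,\qquad t\ge1. \tag{1}$$
The matrices $A$ and $C$ are known, and $v_t$ is arbitrary. The model of [1] has $C=I$.

The target minimizes $f_t=\frac1n\sum_{i=1}^n f_{i,t}$. In round $t$, agent $i$ outputs $x_{i,t}$ and then observes
$$g_{i,t}=\nabla f_{i,t}(x_{i,t})+w_{i,t}.$$
The observation noise is also arbitrary, and we write $w_t=\frac1n\sum_iw_{i,t}$. The dynamic regret is
$$\mathrm{Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^\star)\big).$$

A *tracker* is any deterministic rule in which $x_{i,t}$ is a function of the observations $g_{j,s}$ with $s\le t-\max\{1,\operatorname{dist}(i,j)\}$. Thus information travels one edge per round, and messages are otherwise unrestricted.

A tracker *achieves rate* $\beta$ if there is a constant $\Gamma$ such that, on every instance and for all $t$,
$$\max_i\|x_{i,t}-x_t^\star\|\le\Gamma\Big(\beta^t\|\xi_1\|+\sum_{s\le t}\beta^{t-s}(\|v_s\|+\|w_s\|)\Big). \tag{2}$$
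The target is *trackable* if some rate $\beta<1$ is achieved. It *escapes* if every tracker has an instance with $\|\xi_1\|\le1$ and no noise on which $\limsup_T\mathrm{Reg}_T^{1/T}>1$.

### B. Technical Assumptions

An unstable target leaves every compact set. We therefore replace the bounded-domain and Lipschitz assumptions of [1] by a curvature assumption.

**Assumption 1.** Each $f_{i,t}$ is convex and differentiable. The global loss $f_t$ is $\mu$-strongly convex and $L$-smooth, where $\mu$ and $L$ are known and $\kappa=L/\mu\ge2$.

**Assumption 2.** The graph is undirected and connected, with $n\ge2$ agents and diameter $D$.

We scale the losses so that $\mu=1-q$ and $L=1+q$, where
$$q=\frac{\kappa-1}{\kappa+1}.$$
By smoothness and Young's convolution inequality, (2) with $\beta<1$ implies
$$\mathrm{Reg}_T\le\frac{3\Gamma^2}{(1-\beta)^2}\Big(\|\xi_1\|^2+\sum_{t\le T}\big(\|v_t\|^2+\|w_t\|^2\big)\Big). \tag{3}$$

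### C. Decentralized Tracking via Soft Centroid Cuts

Here $C=I$. All agents output the same point $x_t$ and relay all observations, so everyone knows their average $g_t$ by round $t+D$. The map $x\mapsto\nabla f_t(x)-x$ is $q$-Lipschitz. Hence $e_t=x_t-x_t^\star$ satisfies
$$\|g_t-e_t\|\le q\|e_t\|+\|w_t\|. \tag{4}$$
Each residue class of rounds modulo $D$ is treated as a separate single-agent problem with dynamics $B=A^D$.

**Search.** The core routine searches for a noiseless target $B^kz$, $k\ge1$, with $\|z\|\le1$. Put $\bar q=(1+q)/2$ and $e_k(z)=x_k-B^kz$. An answer $g_k$ is *legal* for $z$ if
$$\|g_k-e_k(z)\|\le\bar q\,\|e_k(z)\|. \tag{5}$$

Fix $a\ge1$ and $\ell>0$. For $Y\sim\pi$ independent of $Z$, let $\mathcal P_\sigma\pi$ be the law of
$$BY+\sigma(a^2I-BB^\top)_+^{1/2}Z.$$
Starting from $\pi_1=\mathcal N(0,\sigma_1^2I)$, the routine performs
$$x_k=\text{mean of }\pi_k,\qquad u_k=g_k/\|g_k\|, \tag{6a}$$
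$$\tilde\pi_k(y)\propto\pi_k(y)\exp\Big(-\big(\ell+\langle u_k,y-x_k\rangle/\sigma_k\big)_+\Big), \tag{6b}$$
$$\pi_{k+1}=\mathcal P_{\sigma_k}\tilde\pi_k,\qquad\sigma_{k+1}=a\sigma_k. \tag{6c}$$
We take $\ell=2$, $N=10^6\lceil\kappa\rceil$, $a=2^{1/N}$ and $\sigma_1=\max\{1,\|B\|\}$.

**Refinement.** Steps are grouped into epochs of length $N$. Suppose that an epoch $\mathcal I$ with initial scale $\sigma$ has just ended, and let $k'$ be the next step. Let $K$ be the set of $z$ in the unit ball for which all answers so far are legal. Define the *depth* $\delta_k(z)=\langle u_k,e_k(z)\rangle$, an analytic center $z^\circ$, and a set of steps $S$ by
$$z^\circ\in\arg\max_{z\in K}\sum_{k\in\mathcal I}\log\delta_k(z),\qquad S=\{k\in\mathcal I:\delta_k(z^\circ)\le8\sigma\}. \tag{7}$$

For each $k\in S$, start from $\mathcal N(x_k,\hat\sigma_k^2I)$ at scale $\hat\sigma_k=a^{k-k'}\sigma/2$. Apply (6c) a total of $k'-k$ times, without cuts. Reset $\pi_{k'}$ to the normalized geometric mean of the resulting densities, and reset $\sigma_{k'}=\sigma/2$. If any instruction is undefined, the routine queries $0$ from then on.

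**Restarts.** Noise is handled in phases. A phase is anchored at a step $j$, and it uses the radius $R=2\|g_j\|/(1-q)$. It starts a fresh search, plays $x_{j+k}=B^kx_j+R\tilde x_k$ when the search proposes $\tilde x_k$, and returns $g_{j+k}/R$ to the search.

The phase ends when $\|g_{j+k}\|\le\|g_j\|/2$, or after $N_0$ steps. Its last step anchors the next phase. If $g_j=0$, the phase is the single query $Bx_j$. The first anchor is the query $0$. The Appendix specifies $N_0$ and a cap on the proposals. No bound on the noise needs to be known.

## III. Theoretical Results

Define the truncated entropies and the Mahler measure by
$$H_\kappa(B)=\sum_{i\le\lceil\kappa\rceil}\log_+s_i(B),\qquad h_\kappa(B)=\sum_{i\le\lceil\kappa\rceil}\log_+|\lambda_i(B)|,$$
$$M(B)=\prod_i\max\{1,|\lambda_i(B)|\}.$$
Indices above $d$ are omitted. For normal matrices, $H_\kappa=h_\kappa$. The proofs of both theorems are in the Appendix.

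**Theorem 1.** *Let $C=I$ and let Assumptions 1 and 2 hold. There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) If $H_\kappa(A^D)\le c_1$, the target is trackable. The algorithm of Section II-C satisfies (2) and (3) with $\beta=1-\Omega\big(1/(D\kappa\log\kappa)\big)$ and with $\Gamma$ depending only on $\kappa$, $D$ and $\|A\|$.*

*(b) Suppose that $A$ is normal or that $D=1$. If $h_\kappa(A^D)\ge c_2\log(D+1)$, the target escapes.*

*(c) Let $A$ be arbitrary. If $M(A)^D<\mathrm e/(\mathrm e-1)$, the target is trackable for every $\kappa$. If $M(A)^D>D+1$, it escapes for all sufficiently large $\kappa$.*

The threshold becomes exact when many targets share one model. For $\beta>0$, let $E_\beta$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus greater than $\beta$. For $\xi\in E_\beta$, put
$$Q_j(\xi)=\sum_{k\ge j}\beta^{2k}\|CA^{-k}\xi\|^2.$$
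With $\sup\emptyset=0$, define
$$\beta^\star=\sup\big\{\beta>0:\ Q_D(\xi)<q^2Q_0(\xi)\text{ for some }\xi\in E_\beta\big\}. \tag{8}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix any $(A,C)$, and consider the model $(I_m\otimes A,\ I_m\otimes C)$.*

*(a) Every rate $\beta>\beta^\star$ is achieved by a linear time-invariant tracker, with $\Gamma$ independent of $m$.*

*(b) For every $0<\beta<\beta^\star$ there are $m_0$ and $c>0$ such that the following holds for $m\ge m_0$. Every tracker has a noiseless instance with $\|\xi_1\|\le1$ on which one agent has error at least $c\beta^t$ for all $t\ge1$. Only two agents have nonzero losses, and both losses are convex quadratics minimized at the target.*

Several special cases show how these results relate to earlier ones.

▷ Euclidean non-expansiveness, as assumed in [1], gives $H_\kappa(A^D)=0$. Theorem 1(a) also allows a mode of $A^D$ with constant expansion rate together with arbitrarily many modes of rate $c_1/(2\lceil\kappa\rceil)$. The full entropy can then be arbitrarily large.

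▷ For normal $A$ with spectral radius $\rho$ and $C=I$, the minimum of $Q_D/Q_0$ is $(\beta/\rho)^{2D}$. Hence $\beta^\star=\rho q^{1/D}$, and the dimension-free capacity of the network is exactly
$$\rho_{\max}=\Big(\frac{\kappa+1}{\kappa-1}\Big)^{1/D}.$$
In fixed dimension, Theorem 1 shows that this value can be exceeded.

▷ Both thresholds in Theorem 1(a) and (b) are tight up to constants. For $\rho$ slightly above $\rho_{\max}$ and large $m$, the target with dynamics $\rho I_m$ escapes although $H_\kappa(A^D)\le7$. In the noiseless scalar case, $D$ equally spaced queries every $2D$ rounds shrink an uncertainty interval by the factor $D+1$. So there is no escape when $h_\kappa(A^D)\le\frac12\log(D+1)$.

▷ Let $D=1$, and let $(A,C)$ be observable with scalar output. Then $Q_0-Q_1$ has rank one, and $Q_1(\xi)=Q_0(\beta A^{-1}\xi)$. Therefore $\min Q_1/Q_0=\det(\beta A^{-1}|_{E_\beta})^2$. If all $d$ eigenvalues lie on the unit circle, this gives $\beta^\star=q^{1/d}$. In [15] the same value is a lower bound for minimal-order linear filters, shown there to be attained for low-degree models. With varying curvature and large $m$, it is the optimal exponent over all trackers, for every $d$.

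## IV. Worked Example: Tracking Maneuvering Targets

Consider the planar model
$$A=I_2\otimes\begin{bmatrix}1&\epsilon\\0&\rho\end{bmatrix},\qquad C=I,\qquad\epsilon>0,\quad\rho\ge1.$$
The case $\rho=1$ is the dynamics simulated in [1]. Its powers are unbounded, so it is not non-expansive in any norm. Since $M(A)=1$, it is nevertheless trackable under Assumptions 1 and 2, on every graph and for every $\kappa$.

For $\rho>1$ the velocity grows geometrically, and $M(A)=\rho^2$. A $5\times5$ grid with nearest-neighbor links has $D=8$. By Theorem 1(c), it can track $\rho\le1.029$ for every $\kappa$. For $\rho\ge1.15$, the target escapes when $\kappa$ is large.

Next take $m$ constant-velocity components whose losses depend only on position, so that $\rho=1$ and each component has $C=[1\ \ 0]$. Write $\beta=\mathrm e^{-\alpha}$ with $\alpha>0$. The sequences $CA^{-k}\xi$ are the affine functions of $k$. The geometric law with weights $\beta^{2k}$ has standard deviation $1/(2\sinh\alpha)$. In its orthonormal polynomial basis, the shift by $D$ has matrix
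$$\begin{bmatrix}1&2D\sinh\alpha\\0&1\end{bmatrix}.$$
The smallest singular value of this matrix is $\exp(-\operatorname{arsinh}(D\sinh\alpha))$. By (8), the optimal decay exponent for large $m$ solves
$$D\alpha+\operatorname{arsinh}(D\sinh\alpha)=\log\frac{\kappa+1}{\kappa-1}.$$
In particular, $\alpha\sim1/(D\kappa)$ as $\kappa\to\infty$.

## V. Conclusion

We replaced non-expansiveness by a condition on the entropy of the $\kappa$ fastest modes over one network diameter. For normal dynamics, the condition is necessary and sufficient up to constants and an unavoidable factor $\log(D+1)$. For many targets, we obtained the exact exponent of every linear model.

Some limitations remain. For a fixed non-normal matrix, the conditions of Theorem 1 need not meet. The lower bounds concern deterministic trackers. Our bound on $\Gamma$ in Theorem 1(a) can be exponential in $\kappa\log\kappa$, and we have not addressed the cost of computing the centroids.

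## References

[1] S. Shahrampour and A. Jadbabaie, "An online optimization approach for multi-agent tracking of dynamic parameters in the presence of adversarial noise," *American Control Conference*, 2017.

[2] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, 2018.

[3] E. Hall and R. Willett, "Online convex optimization in dynamic environments," *IEEE J. Sel. Topics Signal Process.*, 2015.

[4] U. Khan and A. Jadbabaie, "Networked estimation under information constraints," arXiv:1111.4580.

[5] S. Das and J. Moura, "Consensus+innovations distributed Kalman filter with optimized gains," arXiv:1605.06096.

[6] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.

[7] G. Nair and R. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

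[8] M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu, "Sensing-limited control of noiseless linear systems under nonlinear observations," arXiv:2601.12782.

[9] N. Elia and S. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, 2001.

[10] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, 2005.

[11] K. Poolla and T. Ting, "Nonlinear time-varying controllers for robust stabilization," *IEEE Trans. Autom. Control*, 1987.

[12] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239.

[13] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[14] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," arXiv:2203.00342.

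[15] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512.

[16] A. Wu, I. Petersen, and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," arXiv:2508.21335.

[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] R. Gilad-Bachrach, A. Navot, and N. Tishby, "Bayes and Tukey meet at the center point," *COLT*, 2004.

[19] S. Kakade and A. Ng, "Online bounds for Bayesian algorithms," *NIPS*, 2004.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[21] J. Agler and J. McCarthy, *Pick Interpolation and Hilbert Function Spaces*, AMS, 2002.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

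[23] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, 1980.

## VI. Appendix

We use the following published facts.

**(F1)** [22] Log-concavity is preserved by products, convolutions and linear images. Under a log-concave density, every closed half-space containing the mean has probability at least $1/\mathrm e$. A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$.

**(F2)** [23] For every probability vector $(p_1,\dots,p_r)$ there is an infinite sequence in $\{1,\dots,r\}$ such that, for all $j$ and $k$, the number of occurrences of $j$ among the first $k$ terms is within $1$ of $p_jk$.

We first prove four lemmas. Write $U(\pi;z,\sigma)=\mathrm{KL}\big(\mathcal N(z,\sigma^2I)\,\|\,\pi\big)$.

**Lemma 3.** *Let $\pi$ be a positive log-concave density with mean $x$, and let $U(\pi;z,\sigma)$ be finite.*

*(i) Let $\tilde\pi$ be the cut (6b) in a unit direction $u$, and let $\delta=\langle u,x-z\rangle$. Then*
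$$U(\tilde\pi;z,\sigma)-U(\pi;z,\sigma)\le\mathbb E(Z+\ell-\delta/\sigma)_++\log\Big(1-\frac{1-\mathrm e^{-\ell}}{\mathrm e}\Big).$$

*(ii) With $\Lambda=\sum_i\log_+(s_i(B)/a)$,*
$$U(\mathcal P_\sigma\pi;Bz,a\sigma)\le U(\pi;z,\sigma)+\Lambda.$$

*Both new densities are positive and log-concave.*

*Proof.* (i) The difference equals the Gaussian expectation of the hinge in (6b) plus the logarithm of the normalizing constant. The hinge is nonnegative, and it is at least $\ell$ on a half-space of $\pi$-probability at least $1/\mathrm e$. This gives the bound. The hinge is convex, so $\tilde\pi$ is log-concave.

(ii) Put $\Sigma=BB^\top+(a^2I-BB^\top)_+$. Its eigenvalues are $\max\{s_i(B)^2,a^2\}$. Since $\Sigma\succ0$, the linear map defining $\pi'=\mathcal P_\sigma\pi$ is onto, so $\pi'$ is positive and log-concave. Data processing gives
$$\mathrm{KL}\big(\mathcal N(Bz,\sigma^2\Sigma)\,\|\,\pi'\big)\le U(\pi;z,\sigma).$$
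Now replace $\Sigma$ by $a^2I\preceq\Sigma$. By Jensen's inequality, the expectation of the convex function $-\log\pi'$ does not increase. The entropy decreases by $\frac12\log\det(\Sigma/a^2)=\Lambda$. ∎

From now on, agents 1 and 2 are at distance $D$.

**Lemma 4.** *Let $C=I$ and $x_t=x_{2,t}$. Suppose that a compact convex set $K_t$ satisfies*
$$\operatorname{dist}(x_t,K_t)\ge\frac4{\sqrt\kappa}\operatorname{diam}K_t. \tag{9}$$
*Put $g_t=x_t-\operatorname{Proj}_{K_t}x_t$. For every $x_t^\star\in K_t$ there are losses satisfying Assumption 1 under which agent 1 observes $ng_t$ and all other agents observe $0$.*

*Proof.* Let $y=\operatorname{Proj}_{K_t}x_t-x_t^\star$, so that $e_t=g_t+y$. The projection inequality gives $\langle g_t,y\rangle\ge0$. By (9) and $\kappa\ge2$,
$$\|e_t\|^2\ge(1+16/\kappa)\|y\|^2\ge\|y\|^2/q^2.$$
Hence a reflection scaled by at most $q$ maps $e_t$ to $-y$. Adding the identity gives a symmetric $H$ with $\|H-I\|\le q$ and $He_t=g_t$. Take
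$$f_{1,t}(x)=n\langle g_t,x\rangle,\qquad f_{2,t}(x)=\frac n2\langle x-x_t^\star,H(x-x_t^\star)\rangle-n\langle g_t,x\rangle,$$
and let the other losses vanish. ∎

**Lemma 5.** *Let $K\subset\mathbb R^r$ be a convex body, and let $y_1,\dots,y_D$ be points. There is a convex body $K'\subset K$ with $\operatorname{vol}K'\ge\vartheta\operatorname{vol}K$ and $\min_j\operatorname{dist}(y_j,K')\ge\chi\operatorname{diam}K'$, for each of the following choices:*

*(i) $\vartheta=(7D+1)^{-r}$ and $\chi=3$;*

*(ii) $\vartheta=\dfrac{1-(2D+1)\eta}{D+1}$ and $\chi=\dfrac{\eta^{3/2}}{2\sqrt r}$, for any $0<\eta<\dfrac1{2D+1}$.*

*Proof.* (i) Let $\alpha=1/(7D+1)$. Consider the sets $\alpha K+(1-\alpha)y$, where $y$ ranges over $D+1$ equally spaced points of a diameter, endpoints included. Their pairwise distances are at least $6\alpha\operatorname{diam}K$. Each $y_j$ is closer than $3\alpha\operatorname{diam}K$ to at most one of them, so one set remains.

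(ii) Let $s^2$ be the top covariance eigenvalue of the uniform law on $K$, with unit eigenvector $u$. Remove the points farther than $s\sqrt{r/\eta}$ from the centroid. By Markov's inequality they have probability at most $\eta$. Also remove the slabs $|\langle u,z-y_j\rangle|<\eta s$, each of probability at most $2\eta$ by (F1). At most $D+1$ compact convex pieces remain. Take the largest. ∎

**Lemma 6.** *Let $0\preceq H\preceq2I$, $\|e\|\ge s>0$ and $0<\varepsilon\le0.01$. Put $g=He$ if $\|He\|\ge\varepsilon s$, and $g=0$ otherwise. For every $\|\zeta\|\le\varepsilon^2s$ there is $H'\succeq0$ with $H'(e+\zeta)=g$ and $\|H'-H\|\le25\varepsilon$.*

*Proof.* Write $e'=e+\zeta$ and $h=He'$. If $g=0$, take $H'=\Pi H\Pi$, where $\Pi$ projects onto the orthogonal complement of $e'$. Then $\|H'-H\|\le2\|h\|/\|e'\|\le3\varepsilon$.

Otherwise, use the BFGS update
$$H'=H-\frac{hh^\top}{\langle h,e'\rangle}+\frac{gg^\top}{\langle g,e'\rangle}.$$
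Let $\alpha=\langle g,e\rangle\ge\|g\|^2/2$. Since $\|\zeta\|\le\varepsilon\|g\|$,
$$|\langle g,e'\rangle-\alpha|\le2\varepsilon\alpha,\qquad|\langle h,e'\rangle-\alpha|\le5\varepsilon\alpha,\qquad\|hh^\top-gg^\top\|\le8.1\varepsilon\alpha.$$
Both denominators are positive. Thus $H'\succeq0$ by Cauchy–Schwarz, and $H'e'=g$. Finally,
$$\|H'-H\|\le\frac{8.1\varepsilon}{0.95}+\frac{14\varepsilon}{0.95\cdot0.98}\le25\varepsilon.\qquad∎$$

### A. Proof of Theorem 1: Trackability

We first establish the following *search property* under each sufficient condition. For every $\eta>0$ there is $N_0$ such that, whenever the answers are legal for some $\|z\|\le1$, we have $\min_{k\le N_0}\|e_k(z)\|\le\eta$.

A legal zero answer means zero error, so assume $g_k\ne0$. Since $1-\bar q^2\ge1/(2\kappa)$, squaring (5) gives
$$2\|g_k\|\,\delta_k(z)\ge\|g_k\|^2+\frac{\|e_k(z)\|^2}{2\kappa}. \tag{10}$$

**Step 1: the search property under (a).** Set $c_1=10^{-6}\log2$. Then $s_i(B)\le a$ for $i\ge\lceil\kappa\rceil$, and so $\Lambda\le c_1\le1/24$.

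We claim that, at the first step $k$ of every epoch,
$$U(\pi_k;B^kz,\sigma_k)\le N/12 \tag{11}$$
for every $z$ in the unit ball for which the past answers are legal. In the first epoch, the left side is at most $1/2$.

Assume (11) for an epoch $\mathcal I$ with initial scale $\sigma$. Condition (5) confines $e_k(z)$ to a ball, so the set $K$ in (7) is compact and convex. By (10), each $\delta_k$ is a positive affine function on $K$.

Apply Lemma 3 along the trajectory of $z^\circ$. For $\ell=2$, the logarithm in Lemma 3(i) is below $-0.38$, and $\mathbb E(Z-2)_+<0.01$. A cut therefore changes $U$ by at most $-1/3$ when $\delta_k(z^\circ)\ge4\sigma_k$, and by at most $5/3$ in any case. Since $\sigma_k\le2\sigma$, every $k\notin S$ is of the first kind. Relative entropy is nonnegative, so
$$0\le\frac N{12}+\frac N{24}-\frac N3+2|S|.$$
Hence $|S|\ge N/10$.

We now transfer this information from $z^\circ$ to every $z\in K$. First-order optimality in (7) gives
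$$\sum_{k\in\mathcal I}\frac{\delta_k(z)}{\delta_k(z^\circ)}\le N.$$
By (10), $\|g_k\|\le2\delta_k(z^\circ)$ and $\|e_k(z)\|^2\le4\kappa\|g_k\|\delta_k(z)$. Thus, for $k\in S$,
$$\|e_k(z)\|^2\le8\kappa\,\delta_k(z^\circ)\delta_k(z)\le512\,\kappa\sigma^2\frac{\delta_k(z)}{\delta_k(z^\circ)}.$$
Summing over $S$ yields
$$\frac1{|S|}\sum_{k\in S}\|e_k(z)\|^2\le5120\,\kappa\sigma^2\qquad\text{for all }z\in K. \tag{12}$$

Let $\pi^{(k)}$ be the density propagated from $k\in S$ in the refinement. Since $\hat\sigma_k\ge\sigma/4$, Lemma 3(ii) gives
$$U(\pi^{(k)};B^{k'}z,\sigma/2)\le8\|e_k(z)\|^2/\sigma^2+N\Lambda.$$
By Hölder's inequality, a geometric mean of densities has integral at most one. So the value of $U$ for the reset density is at most the average of these bounds. By (12), that average is at most $40960\kappa+N/24\le N/12$. This proves (11) for the next epoch.

The initial scale halves in each epoch. Therefore (12) gives the search property, with $N_0=O(\kappa\log(\kappa/\eta))$ for $\eta<1$.

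**Step 2: the search property under (c).** A real Jordan form with small off-diagonal entries provides an invertible $J$ such that $B'=JBJ^{-1}$ satisfies
$$\Lambda=\sum_i\log_+s_i(B')<\log\frac{\mathrm e}{\mathrm e-1}.$$
Run (6) in the coordinates $Jx$, with dynamics $B'$, $a=1$, a fixed scale $\sigma$, and no refinement. Take $u_k$ in the direction of $J^{-\top}g_k$.

By (10), $\langle g_k,e_k\rangle\ge\|g_k\|\|e_k\|/\sqrt{2\kappa}$. The depth in the new coordinates is therefore at least $\|e_k\|/(\sqrt{2\kappa}\|J^{-1}\|)$.

Choose $\ell$ so large that
$$\Lambda+\mathbb E(Z-\ell)_++\log\big(1-(1-\mathrm e^{-\ell})/\mathrm e\big)<0.$$
Then choose $\sigma$ so small that $\|e_k\|>\eta$ forces a depth of at least $2\ell\sigma$. By Lemma 3, $U$ decreases by a fixed amount at every such step. Initially $U\le\|JB\|^2/(2\sigma^2)$, so the search property follows.

**Step 3: bounded proposals.** Fix $\eta=(1-q)/20$ and the corresponding $N_0$. Put $b=\max\{1,\|B\|\}^{N_0}$.

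If the search proposes a point $x$ with $\|x\|>3b$, then the answer $g=x$ is legal for every $\|z\|\le1$, and the error exceeds $\eta$. We supply that answer internally and propose $0$ instead. The search property is preserved, and now $\|\tilde x_k\|\le3b$ for arbitrary answers.

**Step 4: noise.** Within one residue class, write
$$x_{k+1}^\star=Bx_k^\star+\nu_k,\qquad\|g_k-e_k\|\le q\|e_k\|+\omega_k.$$
Here $\nu_k$ is the process noise accumulated over $D$ rounds, and $\omega_k$ is the norm of the observation noise.

Consider a phase anchored at $j$, and let $G=\|g_j\|$. Put
$$\Delta_k=\sum_{j\le s<j+k}\|\nu_s\|+\sum_{j\le s\le j+k}\omega_s,\qquad\tilde e_k=R\tilde x_k+B^ke_j.$$
We have $\|e_j\|\le(G+\omega_j)/(1-q)$ and $\|e_{j+k}-\tilde e_k\|\le b\Delta_k$. Consequently,
$$\|e_{j+k}\|\le\Gamma_1(G+\Delta_k), \tag{13}$$
where $\Gamma_1$ depends only on $b$ and $q$.

Let $G'$ be the norm of the last answer in the phase, and let $\Delta$ be the last value of $\Delta_k$. We claim that
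$$G'\le G/2+\Gamma_2\Delta, \tag{14}$$
with $\Gamma_2$ depending only on $b$ and $q$. Put $\tau=(1-q)/(30b)$. If $\Delta\ge\tau G$, the claim follows from (13) and (4).

Suppose instead that $\Delta<\tau G$ and $G'>G/2$. Then the phase lasted $N_0$ steps, and all its answers had norm above $G/2$. The point $z=-e_j/R$ lies in the unit ball, and $\tilde e_k=R(\tilde x_k-B^kz)$. Moreover,
$$\|g_{j+k}-\tilde e_k\|\le q\|\tilde e_k\|+3b\tau G=q\|\tilde e_k\|+(1-q)G/10.$$
This implies $\|\tilde e_k\|\ge G/5$, and so the right side is at most $\bar q\|\tilde e_k\|$. All answers were therefore legal for $z$, while all search errors were at least $(1-q)/10>\eta$. This contradicts the search property and proves (14).

Each phase has at most $N_0$ steps, and each noise term belongs to at most two phases. Iterating (14) and applying (13) gives (2) with $\beta=2^{-1/(DN_0)}$. Under (a), $N_0=O(\kappa\log\kappa)$, and all constants depend only on $\kappa$, $D$ and $\|A\|$. ∎

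### B. Proof of Theorem 1: Escape

We work in an invariant subspace $E$ on which $A$ is invertible. We construct nonempty compact convex sets $K_t\subset AK_{t-1}$ in $E$ that satisfy (9), and we answer as in Lemma 4.

Only agent 1 receives nonzero observations, so $x_t=x_{2,t}$ is a function of $g_1,\dots,g_{t-D}$. We therefore know $x_t,\dots,x_{t+D-1}$ when choosing $K_t$. In checking (9), we may replace these queries by their orthogonal projections onto $E$.

The sets $A^{1-t}K_t$ are nested and compact. A common point defines one noiseless instance consistent with all answers. If $\operatorname{diam}K_t$ grows exponentially, then (9) and strong convexity give escape. Each construction can be scaled so that $\|\xi_1\|\le1$.

**Block construction.** Start from a ball in $E$. At the first round $t$ of each block of $D$ rounds, apply Lemma 5 to $AK_{t-1}$ and the points $A^{-j}x_{t+j}$, $0\le j<D$. Set $K_{t+j}=A^jK'$.

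The volumes, and hence the diameters, grow exponentially if $\vartheta\,|\det A|_E|^D>1$. Condition (9) holds if $\chi$ is at least $4/\sqrt\kappa$ times the largest condition number of $A^j|_E$ over $0\le j<D$.

**Part (c).** Take $E=E_1$, so that $|\det A|_E|=M(A)$. Use Lemma 5(ii) with $\eta$ so small that $\vartheta M(A)^D>1$. The requirement on $\chi$ holds for all sufficiently large $\kappa$.

**Part (b).** Put $\kappa_0=2^{17}$ and $r=\max\{1,\lfloor\kappa/\kappa_0\rfloor\}$, so that $r\ge\lceil\kappa\rceil/(4\kappa_0)$. List the eigenvalues by decreasing modulus, with conjugate pairs adjacent. Keep the unstable ones among the first $r$, completing the last pair if needed.

The real Schur form gives a corresponding invariant subspace $E$ with $\dim E\le r+1$ and
$$D\log|\det A|_E|\ge\frac{c_2}{4\kappa_0}\log(D+1). \tag{15}$$
We take $c_2$ large enough for the three cases below.

*Case 1: $\kappa<2\kappa_0$.* Here $\dim E\le2$. Either $D=1$, or $A|_E$ is a multiple of an orthogonal map. The block construction succeeds with Lemma 5(i), by (15) and $3\ge4/\sqrt\kappa$.

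*Case 2: $\kappa\ge2\kappa_0$ and $D=1$.* Use Lemma 5(ii) with $\eta=1/9$. It gives $\vartheta=1/3$ and $\chi\ge1/(54\sqrt{2r})\ge4/\sqrt\kappa$. The block construction again succeeds.

*Case 3: $\kappa\ge2\kappa_0$ and $A$ is normal.* Decompose $E$ orthogonally into at most $r$ invariant lines and planes. On the $j$-th of them, $A$ is $\rho_j>1$ times an orthogonal map. By (15), we can choose $1<\beta<\min_j\rho_j$ such that
$$\gamma_j=\log_4(\rho_j/\beta),\qquad\gamma=\sum_j\gamma_j,\qquad D\gamma-1>\log_{3/2}(4D).$$

Renumber the rounds so that the first actual round is $D$. Earlier rounds require no answers. Let $K_0$ be a product of unit balls. In round $t$, we apply $A$, learn the query $x_{t+D-1}$, and perform $\lfloor t\gamma\rfloor-\lfloor(t-1)\gamma\rfloor$ *splits* to obtain $K_t$.

A split takes a factor ball of radius $4\alpha$. It keeps one of two inscribed balls of radius $\alpha$, separated by a gap of $4\alpha$. The factors to be split are scheduled by (F2), with probabilities $\gamma_j/\gamma$.

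If factor $j$ has been split $n_j$ times by the end of round $t$, then $-1\le t\gamma_j-n_j\le2$. Its radius is therefore
$$\beta^t4^{t\gamma_j-n_j}\in[\beta^t/4,\ 16\beta^t]. \tag{16}$$

To decide which ball to keep, give each newly learned query weight one. At a split in round $t$, assign each weighted query $x_s$ to the ball nearer to the relevant component of $A^{t-s}x_s$. Keep the ball with the smaller assigned weight. Multiply the weights of its queries by $3/2$, and discard the other queries.

By (16), a query discarded in round $t\le s$ has its component at distance at least $2\alpha\ge\beta^t/2$ from the kept ball. Since $\rho_j\ge\beta$, it follows that
$$\operatorname{dist}(x_s,K_s)\ge\beta^s/2. \tag{17}$$

Each split multiplies the total weight by at most $3/4$. Any $D$ consecutive rounds contain more than $\log_{3/2}(4D)$ splits, so at most $D$ queries arrive between consecutive splits. By induction, the total weight never exceeds $4D$.

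A query that survived all splits in rounds $s-D+1,\dots,s$ would have weight above $4D$. Hence every $x_s$ is discarded by round $s$, and (17) always holds. By (16),
$$\beta^s/2\le\operatorname{diam}K_s\le32\sqrt r\,\beta^s.$$
Since $128\sqrt{r/\kappa}\le1/2$, condition (9) follows, and the target escapes. ∎

### C. Proof of Theorem 2

Arrange the $m$ states as the columns of a matrix, with the Frobenius norm.

**Part (a).** By decreasing $\beta$, we may assume that no eigenvalue has modulus $\beta$. Since $\beta>\beta^\star$, the form $q^{-2}Q_D-Q_0$ is nonnegative on $E_\beta$. Write it as $\|P\xi\|^2$. Shifting the summation index gives
$$\|P\xi\|^2+\|C\xi\|^2=\beta^2\|PA^{-1}\xi\|^2+q^{-2}\beta^{2D}\|CA^{-D}\xi\|^2.$$
Hence there is an orthogonal map $O$ such that, for all $\xi\in E_\beta$,
$$O\big(\beta PA^{-1}\xi,\ q^{-1}\beta^DCA^{-D}\xi\big)=(P\xi,\ C\xi).$$

All agents output the same point and relay their observations. Starting from $y_D=0$ and $x_1=\dots=x_D=0$, they compute, column by column,
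$$(y_t,x_t)=O\big(\beta y_{t-1},\ q^{-1}\beta^D(x_{t-D}-g_{t-D})\big).$$

Split $\xi_t=\xi_t^++\xi_t^-$ along $E_\beta$ and its complementary invariant subspace. Put $\tilde y_t=y_t-P\xi_t^+$ and $\tilde e_t=x_t-C\xi_t^+$. By (4),
$$\|x_t-g_t-C\xi_t^+\|\le q\|\tilde e_t\|+2\|C\xi_t^-\|+\|w_t\|.$$
Subtract the defining identity of $O$ at $\xi_t^+$ from the update, and use (1). This gives
$$\|(\tilde y_t,\tilde e_t)\|\le\|(\beta\tilde y_{t-1},\beta^D\tilde e_{t-D})\|+\Gamma_3\psi_t,$$
where $\psi_t=\|\xi_{t-D}^-\|+\|w_{t-D}\|+\sum_{j=1}^D\|v_{t-j}\|$.

Define
$$V_t^2=\|\tilde y_t\|^2+\sum_{j=0}^{D-1}\beta^{2j}\|\tilde e_{t-j}\|^2.$$
The triangle inequality yields $V_t\le\beta V_{t-1}+\Gamma_3\psi_t$. The component $\xi_t^-$ follows dynamics of spectral radius strictly below $\beta$. Unrolling both recursions gives (2). Every map acts columnwise, so the constants do not depend on $m$.

**Part (b).** By increasing $\beta$, we may assume that some $\xi\in E_\beta$ has
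$$q_0^2:=Q_D(\xi)/Q_0(\xi)<q^2.$$
Put $\varphi_j=\beta^jCA^{-j}\xi$ for $j\in\mathbb Z$. These vectors decay geometrically as $j\to\infty$. They do not all vanish for $j\ge D$, because Cayley–Hamilton would then give $Q_0(\xi)=0$.

Let $\varepsilon=\min\{0.01,(q-q_0)/25\}$. Choose a window length $W$ so that
$$s:=\Big(\sum_{j=D}^{D+W-1}\|\varphi_j\|^2\Big)^{1/2}>0,\qquad\sum_{j\ge D+W}\|\varphi_j\|\le\varepsilon^2s.$$

*The trajectory.* For unit vectors $\theta_k\in\mathbb R^m$, chosen below, set
$$\xi_t=\sum_{k\ge2-D}\beta^{k+D-1}A^{t-k-D+1}\xi\,\theta_k^\top.$$
This is a noiseless trajectory. Scaling $\xi$ ensures $\|\xi_1\|\le1$ for every choice of the $\theta_k$. Its output is
$$x_t^\star=\beta^t\sum_k\varphi_{k-t+D-1}\theta_k^\top=c_t+p_t+r_t+\zeta_t.$$
The four terms collect, respectively, the indices
$$k\le t-D,\qquad t-D<k\le t,\qquad t<k\le t+W,\qquad k>t+W.$$

*The observations.* Treat output matrices as vectors, and let hats denote normalization. Define
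$$G_{1,t}=(I+\hat p_t\hat p_t^\top)(x_{1,t}-c_t-p_t),\qquad G_{2,t}=x_{2,t}-c_t.$$
Agent $i\in\{1,2\}$ receives $\frac n2G_{i,t}$ if $\|G_{i,t}\|\ge\varepsilon s\beta^t$, and zero otherwise. All other agents receive zero.

By induction, $x_{1,t}$ depends only on the $\theta_k$ with $k<t$, and agent 1's observation only on those with $k\le t$. Agent 2's query and observation depend only on those with $k\le t-D$. We can therefore choose each $\theta_k$ in turn, orthogonal to:

- the preceding $W+D-1$ vectors $\theta_{k'}$;
- the rows of $x_{2,t}-c_t$, for $k-W\le t<k+D$;
- the rows of $x_{1,t}-c_t$, for $k-W\le t<k$.

Only $t\ge1$ is meant. If $C$ has $d'$ rows, there are fewer than $m_0=(2d'+1)(W+D)$ constraints, so the choice is possible for $m\ge m_0$.

With these choices, $p_t$ and $r_t$ are nonzero and orthogonal, and
$$\|r_t\|=s\beta^t\le q_0\|p_t+r_t\|,\qquad\|\zeta_t\|\le\varepsilon^2s\beta^t.$$
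Moreover, $x_{2,t}-c_t$ is orthogonal to both $p_t$ and $r_t$, and $x_{1,t}-c_t-p_t$ is orthogonal to $r_t$.

*The losses.* It remains to show that these observations come from admissible losses. Fix $t$. Let $u$ be the unit vector along $p_t+r_t$, and let $u'$ be a unit vector orthogonal to $u$ in the plane spanned by $p_t$ and $r_t$. Set
$$H_1=I+\hat p_t\hat p_t^\top-\hat r_t\hat r_t^\top,\qquad H_2=I+u'u'^\top-uu^\top.$$
Both matrices lie between $0$ and $2I$. Their average is the identity on the orthogonal complement of the plane. On the plane it equals $\hat p_t\hat p_t^\top+u'u'^\top$, whose eigenvalues are
$$1\pm|\langle\hat p_t,u'\rangle|=1\pm\frac{\|r_t\|}{\|p_t+r_t\|}\in[1-q_0,\ 1+q_0].$$

Let $e_i=x_{i,t}-c_t-p_t-r_t$. The orthogonality relations give $H_ie_i=G_{i,t}$ and $\|e_i\|\ge s\beta^t$. The true errors are $e_i-\zeta_t$. Lemma 6 therefore provides $H_i'\succeq0$, within $25\varepsilon$ of $H_i$, such that the losses
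$$f_{i,t}(x)=\frac n4\langle x-x_t^\star,H_i'(x-x_t^\star)\rangle,\qquad i=1,2,$$
produce exactly the stated observations.

The global Hessian is $(H_1'+H_2')/2$. It is within $q_0+25\varepsilon\le q$ of the identity, so Assumption 1 holds. Finally, for every $t\ge1$,
$$\|x_{2,t}-x_t^\star\|\ge(1-\varepsilon^2)s\beta^t.\qquad∎$$
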